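\documentclass[12pt]{article}

\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Complexity of Primal-Dual Proximal Incremental Aggregated Gradient Algorithms with Nonconvex Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine the best worst-case linear rate of the Primal-Dual Proximal Incremental Aggregated Gradient (PD-PIAG) method with constant stepsizes and constant nonnegative extrapolation. The finite sum $f$ and the dual function $h^\ast$ are strongly convex, but the smooth components of $f$ may be nonconvex. Let $\kappa\geq4$ and $\chi$ be the condition numbers of the sum and of the coupling, and let $T\geq1$ bound the delays. Under the best tuning, the asymptotic number of iterations per digit of accuracy is, up to absolute constants,
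\[
T\kappa+\chi+\min\big\{(T\kappa\chi)^{2/3},\ \sqrt{\kappa}\,\chi\big\}.
\]
For $T=1$ and $\chi=\kappa$ this is of order $\kappa^{4/3}$, whereas order $\kappa$ suffices if the components are convex or the delays do not vary in time. First, we construct two nonconvergent examples: a scalar quadratic problem with adversarial delays, and a planar problem with the cyclic order. They give the lower bound. The first also shows that the stepsize rules of Zhou, Peng and Wang fail when the curvature constants of the components may be negative, as their assumption permits. Then, we prove the matching upper bound for arbitrary bounded delays.
\end{abstract}

\section{Introduction}
We study incremental methods for the saddle point problem
\begin{align}
\min_{x\in\mathbb{R}^{d_1}}\max_{y\in\mathbb{R}^{d_2}}\ f(x)+\ip{Kx}{y}-h^\ast(y),\qquad f=\sum_{i=1}^N f_i,\label{problem}
\end{align}
which is the primal-dual form of $\min_x f(x)+h(Kx)$. Our concern is the case in which $f$ is convex but its components are not. Such sums appear, for example, in shift-and-invert methods for principal component analysis \cite{AY}. Suppose that the smoothness constants of the $f_i$ add up to at most $L$, that $f$ and $h^\ast$ are strongly convex with moduli $\delta$ and $\gamma$, and that $\|K\|\leq\Lambda$. The two condition numbers are
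\[
\kappa:=\frac{L}{\delta},\qquad \chi:=\frac{\Lambda}{\sqrt{\delta\gamma}}.
\]

The proximal incremental aggregated gradient (PIAG) method replaces $\nabla f$ by a sum of component gradients that are up to $T$ iterations old. For strongly convex minimization with convex components, it needs $O((T+1)\kappa\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$ \cite{VGO,FJ}; see also \cite{AFJ}. In that setting a bounded delay does not change the exponent of the condition number.

Zhou, Peng and Wang \cite{ZPW} put the aggregated gradient into the primal-dual scheme of \cite{CP,Condat,Vu} and called the result PD-PIAG. They introduce the problem with convex $f_i$. Their strong convexity assumption, however, explicitly allows the curvature constants $\delta_i$ of the components to be negative, provided that the sum is positive. For bounded $T$, their stepsize rules are of the same order as those of the undelayed method. This suggests that nonconvex components cost nothing, and we ask whether that is true.

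Several works on delays are close to this question. Latafat and Patrinos \cite{LP} analyze the V\~u--Condat method with outdated blocks of variables. Their model is different, and the analogue of their condition here is a primal stepsize of order $\delta/(LT)^2$. Adibi, Mitra and Hassani \cite{AMH} show that the extragradient method can diverge under delay, but there the bilinear term is delayed too. G\"urb\"uzbalaban, Rafi, Aybat and Bajwa \cite{DREAM} prove that a fixed delay worsens the condition number exponent of the heavy-ball and Nesterov methods for every constant tuning. Kim, Cha and Yun \cite{KCY} show that nonconvex components slow down incremental gradient descent without aggregation. We know of no earlier lower bound or tight rate for PD-PIAG with nonconvex components.

\textbf{Contributions. }We show that nonconvex components change the exponent of the condition number. Let $T\geq1$, $\kappa\geq4$, $S:=T+1$ and
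\begin{align}
\Phi:=S\kappa+\chi+\min\big\{(S\kappa\chi)^{2/3},\ \sqrt\kappa\,\chi\big\}.\label{Phi}
\end{align}
The best convergence factor that PD-PIAG can guarantee with constant stepsizes and constant extrapolation $\theta\geq0$ is $\exp(-\Theta(1/\Phi))$ (Theorem \ref{main}). The lower bound holds for scalar quadratic problems under the curvature assumption of \cite{ZPW}, with adversarial delays. If only the sum is assumed strongly convex, it also holds for the cyclic algorithm of \cite{ZPW}. With two components and $\chi=\kappa$, that algorithm therefore needs order $\kappa^{4/3}$ gradient evaluations per digit, while the full-gradient method needs order $\kappa$.

The result comes from a stability threshold which we locate up to constants, for $\theta=1$ and stepsizes in the usual range (Theorems \ref{examples} and \ref{upper}). For bounded $T$, the loss requires both nonconvex components and time-varying delays (Theorem \ref{benign}).

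We use several known ideas. The first example is a parametric resonance, in the spirit of the fact that relative errors can destabilize an uncorrected proximal point method \cite{SS}. The second follows \cite{LRP,GTD} in building a robust cycle, placed on roots of unity as in \cite{GTD}. The upper bound uses the proximal point form of primal-dual methods \cite{HY} and exponentially weighted noncausal Zames--Falb inequalities \cite{ZF,Freeman,MSE}. Its main new step is an equipartition estimate, which lets the strong convexity of $h^\ast$ absorb errors made in the primal update.

\section{Notations, Preliminaries and Algorithms}
We write $|\cdot|$ for the Euclidean norm and $|z|_P^2:=\ip{z}{Pz}$. The symbol $\|\cdot\|$ is kept for operators and sequences. The proximal map is $\prox_G(w):=\arg\min_y\{G(y)+\frac12|y-w|^2\}$. All constants denoted by $C$, or hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$, are absolute.

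\subsection{Saddle points and centering}
For convex $f$ and $h^\ast$, the saddle points of \eqref{problem} are the zeros of the maximal monotone operator
\[
\mathcal{A}(x,y):=\big(\nabla f(x)+K^\top y,\ \partial h^\ast(y)-Kx\big).
\]
If both functions are strongly convex, there is exactly one zero $(\hat x,\hat y)$. Translate it to the origin and absorb the resulting affine terms into $f_1$ and $h^\ast$. This only translates the iterates defined below, and it gives
\[
f(0)=h^\ast(0)=0,\qquad \nabla f(0)=0,\qquad 0\in\partial h^\ast(0).
\]
We call such a problem \emph{centered}.

\subsection{Assumptions}
The numbers $L,\Lambda,\delta,\gamma$ are positive, except that Theorem \ref{examples} also allows $\delta=0$ and $\gamma=0$. The labels follow \cite{ZPW}.
\begin{enumerate}
\item[A1] Each $\nabla f_i$ is $L_i$-Lipschitz with $\sum_iL_i\leq L$, and $\|K\|\leq\Lambda$.
\item[A2] The function $h^\ast$ is proper, closed and convex.
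\item[A3] The delays satisfy $\tau_k^i\in\{0,\dots,T\}$.
\item[B1] There are real numbers $\delta_i$ of either sign, with $\sum_i\delta_i=\delta$, such that each $f_i-\frac{\delta_i}{2}|\cdot|^2$ is convex.
\item[B1$'$] The function $f-\frac\delta2|\cdot|^2$ is convex.
\item[B2] The function $h^\ast-\frac\gamma2|\cdot|^2$ is convex.
\end{enumerate}
Assumption B1 is the one made in \cite{ZPW}. It implies B1$'$, which is all that our upper bounds need.

\subsection{Algorithms}
Given stepsizes $\sigma,\tau>0$ and an extrapolation parameter $\theta\geq0$, PD-PIAG is the iteration
\begin{equation}\label{pd}
\left\{\begin{aligned}
g_k&=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad \bar y_k=y_k+\theta(y_k-y_{k-1}),\\
x_{k+1}&=x_k-\sigma g_k-\sigma K^\top\bar y_k,\\
y_{k+1}&=\prox_{\tau h^\ast}(y_k+\tau Kx_{k+1}),
\end{aligned}\right.
\end{equation}
where $(x_j,y_j):=(x_0,y_0)$ for $j<0$. All variants in \cite{ZPW} have $\theta\in[0,1]$. We measure the error by
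\[
V_k:=\frac{|x_k-\hat x|^2}{\sigma}+\frac{|y_k-\hat y|^2}{\tau}.
\]

Algorithm \ref{cyc} is the cyclic implementation given in \cite{ZPW}. Here $[j]\in\{1,\dots,N\}$ is the residue of $j$ modulo $N$. It satisfies A3 with $T=N-1$, and its aggregated gradient is
\begin{align}
g_k=\sum_{j=k-T}^k\nabla f_{[j]}(x_j).\label{cycgrad}
\end{align}

\begin{algorithm}
\caption{Cyclic PD-PIAG}\label{cyc}
\begin{algorithmic}[1]
\STATE Choose $(x_0,y_0)$ and store $m_i:=\nabla f_i(x_0)$ for $i=1,\dots,N$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $(x_{k+1},y_{k+1})$ from \eqref{pd} with $g_k=\sum_im_i$.
\STATE Overwrite $m_{[k+1]}$ with $\nabla f_{[k+1]}(x_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our conditions are stated in terms of $S=T+1$ and the dimensionless numbers
\begin{gather*}
a:=\sigma\delta,\qquad b:=\tau\gamma,\qquad \ell:=\sigma L,\qquad \rho:=\sqrt{\sigma\tau}\,\Lambda,\\
\mu:=\min\{a,b\},\qquad \beta:=\max\{a,b\},\qquad
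\bar\omega:=\min\Big\{\rho,\ \frac{\ell S}{1+\theta},\ \frac1S\Big\}.
\end{gather*}
In the variables $x/\sqrt\sigma$ and $y/\sqrt\tau$, iteration \eqref{pd} has unit stepsizes, and the constants $(L,\Lambda,\delta,\gamma)$ become $(\ell,\rho,a,b)$. \emph{All proofs use these variables.}

\section{Convergence Analysis}

\subsection{Nonconvergence}
The bilinear term rotates the pair $(x_k,y_k)$ with some frequency $\omega\leq\rho$. Strong convexity and extrapolation damp this rotation by about $a+b+\theta\omega^2$ per step. The examples below use the varying ages of the gradients to amplify it by about $\ell S\omega$ per step, for $\omega\lesssim1/S$. The gain is linear in $\omega$, so at low frequencies the extrapolation cannot offset it.

\begin{theo}\label{examples}
There is an absolute constant $c_0>0$ with the following property. Let $T\geq1$, $\theta\geq0$ and $\delta,\gamma\geq0$, and suppose that
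\begin{align}
\ell S\leq2,\qquad \beta\leq c_0\,\ell S\,\bar\omega.\label{bad}
\end{align}
Then:
\begin{enumerate}
\item[\rm(i)] Some quadratic problem with $d_1=d_2=1$ and $N=2$ satisfies A1, A2, B1 and B2, and behaves as follows. From any nonzero starting point, some delays obeying A3 make $|(x_k,y_k)|$ grow exponentially, and other such delays keep it between two positive constants.
\item[\rm(ii)] Some problem with $d_1=d_2=2$ and $N=T+1$ satisfies A1, A2, B1$\,'$ and B2, and has a starting point from which Algorithm \ref{cyc} gives $\inf_k|x_k|>0$.
\end{enumerate}
In both problems the origin is the only saddle point.
\end{theo}

\textbf{Proof.}
Let $\eta>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on it. Set
\[
c_0:=\eta^4,\qquad \nu:=\eta\ell S,\qquad m:=\Big\lceil\frac{2\pi}{S\eta^2\bar\omega}\Big\rceil,\qquad \omega:=\frac{2\pi}{mS}.
\]
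Then $\eta^2\bar\omega/2\leq\omega\leq\eta^2\bar\omega$, and \eqref{bad} gives
\begin{align}
\omega\leq\rho,\quad S\omega\leq\eta^2,\quad \nu\leq2\eta,\quad (1+\theta)\omega\leq\eta\nu,\quad a,b\leq2\eta\nu\omega.\label{small}
\end{align}
Both examples have
\[
f(x)=\frac a2|x|^2,\qquad h^\ast(y)=\frac b2|y|^2,\qquad K=\omega I,
\]
so the origin is the only saddle point. They differ in how $f$ is split.

\emph{Statement (i).} Let $p:=\nu/T$, $f_1(x):=\frac{a+p}2x^2$ and $f_2(x):=-\frac p2x^2$. Then B1 holds, and so does A1 because $a+2p=O(\eta\ell)$. Given signs $s_k$, take $(\tau_k^1,\tau_k^2)=(0,T)$ if $s_k=1$, and $(\tau_k^1,\tau_k^2)=(T,0)$ if $s_k=-1$. Then
\[
g_k=ax_{k-\tau_k^1}+s_kp\,(x_k-x_{k-T}).
\]

Put $w_k:=x_k+\ii y_k$. We claim that $|w_{j+1}-w_j|\leq2\omega|w_j|$ for all $j$, whatever the signs. This is trivial for $j<0$. If it holds for all $j<k$, then for $1\leq j\leq S$,
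\begin{align}
|w_{k-j}|\leq(1-2\omega)^{-S}|w_k|\leq2|w_k|,\qquad |w_k-w_{k-j}|\leq4j\omega|w_k|.\label{slow}
\end{align}
By \eqref{small} and \eqref{slow}, the two updates read
\begin{align}
x_{k+1}-x_k&=-\omega y_k-s_kp\,(x_k-x_{k-T})+O(\eta\nu\omega|w_k|),\label{xs}\\
y_{k+1}-y_k&=\frac{\omega x_{k+1}-by_k}{1+b}=\omega x_k+O(\eta\nu\omega|w_k|),\label{ys}
\end{align}
where $p|x_k-x_{k-T}|\leq4\nu\omega|w_k|$. Hence
\begin{align}
w_{k+1}-w_k=\ii\omega w_k+O(\eta\omega|w_k|),\label{rot}
\end{align}
which proves the claim. In particular, $w_k\neq0$ for all $k$.

Now let $k\geq T$. Summing the real part of \eqref{rot} over the last $T$ steps and using \eqref{slow} gives $x_k-x_{k-T}=-T\omega\,(y_k+O(\eta|w_k|))$. Inserting this into \eqref{xs} and using \eqref{ys}, we obtain
\[
\frac{w_{k+1}}{w_k}=1+\ii\omega+s_k\nu\omega\frac{y_k}{w_k}+O(\eta\nu\omega).
\]
Write $w_k=|w_k|\exp(\ii\phi_k)$ and take logarithms. Since $\omega^2\leq\eta\nu\omega$, the arguments can be chosen so that
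\[
\phi_{k+1}-\phi_k=\omega(1+O(\eta)),\qquad
\log\frac{|w_{k+1}|}{|w_k|}=\nu\omega\Big(\frac{s_k}2\sin2\phi_k+O(\eta)\Big).
\]

Suppose that on an interval $T\leq k_1\leq k<k_2$ we choose $s_k$ so that $s_k\sin2\phi_k=\pm|\sin2\phi_k|$, with one fixed sign. The function $\frac12|\sin2\phi|$ is $1$-Lipschitz, has period $\pi/2$, and has mean $1/\pi>1/4$. Therefore
\begin{align}
\pm\log\frac{|w_{k_2}|}{|w_{k_1}|}
=\nu\int_{\phi_{k_1}}^{\phi_{k_2}}\Big(\frac12|\sin2\phi|+O(\eta)\Big)d\phi
\geq\frac{\nu\omega}4(k_2-k_1)-\nu.\label{pump}
\end{align}
Always choosing the upper sign gives exponential growth.

Alternatively, choose the upper sign when $|w_k|\leq1$ and the lower sign otherwise. Each run of equal choices starts at $k=T$ or at a point with $|w_k|\in[\frac12,2]$. By \eqref{pump}, during the run $|w_k|$ moves away from $1$ by a factor of at most $\exp(\nu)$. Statement (i) follows.

\emph{Statement (ii).} Identify $\mathbb{R}^2$ with $\mathbb{C}$, keeping the real inner product. Let $N:=S$ and $\zeta:=\exp(\ii\omega)$, a root of unity of order $mN$. Define
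\[
Y:=\frac{\omega}{1+b-\zeta^{-1}},\qquad
G:=1-\zeta-\omega Y\big(1+\theta(1-\zeta^{-1})\big),\qquad
\Gamma:=\frac{G}{\sum_{j=0}^T\zeta^{-j}}.
\]
By these definitions, the periodic sequence $(\zeta^k,Y\zeta^k)$ satisfies the two updates in \eqref{pd} if $g_k=G\zeta^k$. By \eqref{cycgrad}, this value of $g_k$ results if $\nabla f_{[j]}(\zeta^j)=\Gamma\zeta^j$ for all $j$.

These gradients are small. Indeed, \eqref{small} gives $Y=-\ii+O(\omega+b/\omega)$, so the terms of order $\omega$ in $G$ cancel and $G=O((1+\theta)\omega^2+b)=O(\eta\nu\omega)$. The denominator of $\Gamma$ has real part at least $N/2$. Thus
\begin{align}
|\Gamma|+a/N=O(\eta^2\ell\omega).\label{Gam}
\end{align}

We now build the components. Fix a smooth function $\varphi$ that equals $1$ on the unit disk and vanishes outside the disk of radius $2$. With $r:=N\omega/20$ and $n:=\lfloor N/2\rfloor$, put
\begin{gather*}
\psi_j(x):=\varphi\Big(\frac{x-\zeta^j}{r}\Big)\Big(\ip{\Gamma\zeta^j}{x-\zeta^j}-\frac a{2N}(|x|^2-1)\Big),\qquad 0\leq j<mN,\\
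f_i(x):=\frac a{2N}|x|^2+\sum_{[j]=i}\psi_j(x)-\sum_{[j]=[i+n]}\psi_j(x).
\end{gather*}
Each $\psi_j$ occurs once with each sign, so $\sum_if_i=f$. The centers of the bumps in one $f_i$ are at least $\frac2\pi n\omega\geq\frac{2N\omega}{3\pi}>4r$ apart, so their supports are disjoint. It follows that
\begin{align}
\nabla f_{[j]}(x)=\Gamma\zeta^j\quad\text{whenever }j\in\mathbb{Z}\text{ and }|x-\zeta^j|\leq r.\label{flat}
\end{align}
On the support of $\psi_j$, its second factor is $O(\eta^2\ell\omega r)$ by \eqref{Gam}, and the first two derivatives of that factor are $O(\eta^2\ell\omega)$. Hence $L_i=O(\eta^2\ell\omega/r)=O(\eta^2\ell/N)$, and A1 holds.

It remains to show that the initialization of Algorithm \ref{cyc} does not destroy the cycle. Start from $(x_0,y_0)=(1,Y)$. Put $u_k:=x_k-\zeta^k$ and $v_k:=y_k-Y\zeta^k$ for $k\geq0$, and let $v_{-1}:=0$ and $\Delta_k:=v_k-v_{k-1}$. For $k\geq0$,
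\begin{align}
u_{k+1}=u_k-\omega(v_k+\theta\Delta_k)+t_k,\qquad \omega u_k=\Delta_k+bv_k,\label{dev}
\end{align}
where $t_0=G-g_0+\theta\omega Y(1-\zeta^{-1})$ and $t_k=G\zeta^k-g_k$ for $k\geq1$.

Assume inductively that $|u_j|\leq r$ for $0\leq j\leq k$. By \eqref{flat}, only negative indices in \eqref{cycgrad} contribute to the differences $g_j-G\zeta^j$ with $j\leq k$. There are at most $N^2$ such contributions in total, and each has norm at most $N\omega\max_iL_i$. Using $\ell N\leq2$ and \eqref{small}, we get
\begin{align}
\sum_{j=0}^k|t_j|=O(\eta^2\ell N^2\omega+\theta\omega^2)=O(\eta^2r).\label{kick}
\end{align}
Eliminating $u$ from \eqref{dev} gives
\[
(1+b)\Delta_{j+1}-(1-\theta\omega^2)\Delta_j+\omega^2v_j=\omega t_j.
\]
Consider the quadratic form
\[
W_j:=\Big(1+\frac{b-\theta\omega^2}2\Big)|\Delta_j|^2+\omega^2\ip{v_j}{v_{j-1}}.
\]
It lies within a factor $2$ of $|\Delta_j|^2+\omega^2|v_j|^2$, so $\sqrt{W_j}$ is a norm of $(v_j,v_{j-1})$. If $t_j=0$, the inner product of the recurrence with $\Delta_{j+1}+\Delta_j$ gives
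\[
W_{j+1}-W_j=-\tfrac12(b+\theta\omega^2)|\Delta_{j+1}+\Delta_j|^2\leq0.
\]
In general, the triangle inequality then gives $\sqrt{W_{j+1}}\leq\sqrt{W_j}+2\omega|t_j|$. Since $W_0=0$ and $b\leq\omega$, it follows from \eqref{dev} and \eqref{kick} that
\[
|u_{k+1}|=O\big(\sqrt{W_{k+1}}/\omega\big)=O(\eta^2r),
\]
which is at most $r$. The induction is complete, and $|x_k|\geq1-r\geq\frac12$ for all $k$.
\qed

\medskip
We compare Theorem \ref{examples} with the stepsize rules of \cite{ZPW}. Take
\[
T=1,\qquad \sigma=\tau=1,\qquad L=1/100,\qquad \gamma=\delta,\qquad \Lambda=\sqrt\delta,\qquad\theta\in\{0,1\}.
\]
For small $\delta$ we have $\beta=\delta$ and $\bar\omega=\sqrt\delta$, so \eqref{bad} holds. With $\theta=1$, these values meet the three explicit conditions listed after Theorem 3.3 of \cite{ZPW}, yet the iterates can diverge. With $\theta=0$, they meet the conditions $\sigma L(T+1)^2<1$ and $\tau\|K\|^2\leq\delta$ used in the proof of Theorem 3.4 there, yet the iterates can stay bounded without converging to the saddle point. These rules are therefore not valid for negative $\delta_i$. The proof of Theorem 3.3 in \cite{ZPW} multiplies an inequality by $\delta_i$, and that step needs $\delta_i\geq0$.

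\subsection{Linear convergence}
We now prove a converse for $\theta=1$, by treating the stale gradients as errors in a proximal point method. Assume A1, A2, B1$'$ and B2, let the problem be centered, and let $\rho\leq\frac12$ and $\mu S\leq1$. Consider
\begin{align}
P(z_k-z_{k-1})+\mathcal{A}(z_k)\ni e_k\quad(k\in\mathbb{Z}),\qquad
P:=\begin{pmatrix}I&K^\top\\K&I\end{pmatrix}.\label{ppa}
\end{align}
Note that $\frac12I\preceq P\preceq\frac32I$. Put $q:=(1+\mu/4)^{-1}$. For two-sided sequences we use the inner product $\ip{w}{w'}:=\sum_kq^{-2k}\ip{w_k}{w'_k}$ and its norm $\|w\|$. The point of the next lemma is that its second estimate involves the \emph{larger} modulus $\beta$.

\begin{lemm}\label{gain}
In this setting, let $e$ be finitely supported, and let $z=(u,v)$ be the solution of \eqref{ppa} that vanishes for all sufficiently negative $k$. Put $o_k:=\max_{1\leq s\leq S}|u_k-u_{k-s}|$. Then
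\begin{align}
\sup_kq^{-k}|z_k|&\lesssim\mu^{-1/2}\|e\|,\label{sup}\\
\|o\|&\lesssim S\Big(1+\min\Big\{\frac1{\sqrt\beta},\ \frac\rho\beta,\ \frac1{S\beta}\Big\}\Big)\|e\|.\label{osc}
\end{align}
\end{lemm}

\textbf{Proof.}
\emph{Step 1: contraction.} We have $z_k=J(z_{k-1}+P^{-1}e_k)$ with $J:=(P+\mathcal{A})^{-1}P$. The map $J$ fixes $0$. Since $\mathcal{A}$ is $\mu$-strongly monotone, $J$ contracts $|\cdot|_P$ by the factor $(1+\mu/2)^{-1}$. Hence
\[
q^{-k}|z_k|\leq2\sum_{j\leq k}(1-\mu/6)^{k-j}q^{-j}|e_j|.
\]
The Cauchy--Schwarz inequality gives \eqref{sup}, and Young's convolution inequality gives
\begin{align}
(1-q^2)\|z\|\leq\mu\|z\|\leq12\|e\|.\label{basic}
\end{align}

\emph{Step 2: multipliers.} Define
\[
(Bw)_k:=w_{k-1},\qquad Z:=q^2B,\qquad D:=I-Z,\qquad R:=D+D^\ast.
\]
The operator $qB$ is unitary. Therefore $\|Z\|=q$, $Z^\ast=B^{-1}$, $\|B^j\|\leq3$ for $0\leq j\leq3S$, and
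\begin{align}
R=D^\ast D+(1-q^2)I.\label{R}
\end{align}
The multipliers used below are series in $B^{\pm1}$ with real coefficients. They are normal, and they commute with each other and with $K$.

The functions $F_1:=f-\frac a2|\cdot|^2$ and $F_2:=h^\ast-\frac b2|\cdot|^2$ are convex and nonnegative, and they vanish at $0$. With suitable $\xi_k\in\partial F_1(u_k)$ and $\pi_k\in\partial F_2(v_k)$, the inclusion \eqref{ppa} becomes
\begin{align}
(D+a)u+\xi+K^\top Dv+K^\top v&=e^u,\label{equ}\\
(D+b)v+\pi+KDu-Ku&=e^v,\label{eqv}
\end{align}
where $\tilde e=(e^u,e^v):=e+(1-q^2)PBz$. By \eqref{basic}, $\|\tilde e\|\lesssim\|e\|$. The equations also show that $\xi$ and $\pi$ have finite norm.

Call $M$ \emph{admissible} if it is a combination of the operators $I-Z^s$ and $I-Z^{\ast s}$, $s\geq1$, with nonnegative summable coefficients. For such $M$,
\begin{align}
\ip{\xi}{Mu}\geq0,\qquad \ip{\pi}{Mv}\geq0,\qquad \ip{w}{Mw}\geq0\ \text{ for all }w.\label{zf}
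\end{align}
The last inequality follows from $\|Z\|\leq1$. For the first, convexity gives
\begin{align*}
\ip{\xi_k}{u_k-q^{2s}u_{k-s}}&\geq F_1(u_k)-q^{2s}F_1(u_{k-s}),\\
\ip{\xi_k}{u_k-u_{k+s}}&\geq F_1(u_k)-F_1(u_{k+s}).
\end{align*}
The sum $E:=\sum_kq^{-2k}F_1(u_k)$ is finite, since $0\leq E\leq\ip\xi u$. The weighted sums of the two right-hand sides are $0$ and $(1-q^{2s})E\geq0$. The same argument applies to $\pi$.

Pair \eqref{equ} with $Mu$ and \eqref{eqv} with $M^\ast v$, and add. The terms $\ip{K^\top v}{Mu}$ and $-\ip{Ku}{M^\ast v}$ cancel. By \eqref{zf}, every admissible $M$ satisfies
\begin{align}
\ip{(D+a)u}{Mu}+\ip{(D+b)v}{M^\ast v}+\ip{Rv}{KMu}\leq\|\tilde e\|\,\|Mz\|.\label{master}
\end{align}

\emph{Step 3: dissipation.} For $0<\alpha\leq1$, define the admissible operators
\[
H:=\sum_{s\geq1}\alpha(1-\alpha)^{s-1}(I-Z^s)=D\big(I-(1-\alpha)Z\big)^{-1},\qquad Q:=H+H^\ast.
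\]
The second formula for $H$ is equivalent to
\begin{align}
D=\alpha H+(1-\alpha)DH.\label{DH}
\end{align}
Since $\|I-H\|\leq1$, we have $Q\succeq H^\ast H$. With \eqref{R}, this gives $RQ\succeq RH^\ast H\succeq(DH)^\ast DH$.

Take $M=Q$ in \eqref{master}. Here $\ip{Dw}{Qw}=\frac12\ip{w}{RQw}$, and the cross term is at least $-\frac\rho2\ip{z}{RQz}$. Hence
\begin{align}
\tfrac14\ip{z}{RQz}+a\|Hu\|^2+b\|Hv\|^2\leq\|\tilde e\|\,\|Qz\|\lesssim\|e\|\,\|Hz\|.\label{diss}
\end{align}
In particular, $\|DHz\|^2\lesssim\|e\|\,\|Hz\|$.

\emph{Step 4: equipartition.} Take $M=H$ in \eqref{master}. The terms containing $a$ and $b$ are nonnegative. By \eqref{DH},
\begin{align*}
\ip{Du}{Hu}&=\alpha\|Hu\|^2+\tfrac{1-\alpha}2\ip{u}{RH^\ast Hu}\geq\alpha\|Hu\|^2,\\
\ip{Dv}{H^\ast v}&=\tfrac12\ip{v}{RQv}-\alpha\|Hv\|^2-\tfrac{1-\alpha}2\ip{v}{RH^\ast Hv}\geq-\alpha\|Hv\|^2.
\end{align*}
For the cross term we use \eqref{R} and \eqref{DH}, and then \eqref{basic} and \eqref{diss}:
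\begin{align*}
|\ip{Rv}{KHu}|&\leq\big(\alpha\|Hv\|+\|DHv\|\big)\|DHu\|+(1-q^2)\|v\|\,\|Hu\|\\
&\leq\alpha\|Hv\|^2+C\|e\|\,\|Hz\|.
\end{align*}
Consequently,
\[
\|Hu\|^2\leq2\|Hv\|^2+\frac C\alpha\|e\|\,\|Hz\|.
\]
Since $\ip{Rv}{KH^\ast u}=\ip{Ru}{K^\top Hv}$, the choice $M=H^\ast$ gives the same inequality with $u$ and $v$ exchanged. Using the first inequality if $b\geq a$ and the second otherwise, we obtain
\begin{align}
\|Hz\|^2\leq\frac3\beta\big(a\|Hu\|^2+b\|Hv\|^2\big)+\frac C\alpha\|e\|\,\|Hz\|.\label{equi}
\end{align}
Together with \eqref{diss}, this proves
\begin{align}
\|Hz\|\lesssim\Big(\frac1\alpha+\frac1\beta\Big)\|e\|.\label{Hz}
\end{align}

\emph{Step 5: three choices of $\alpha$.} Each choice gives one term of the minimum in \eqref{osc}. For the first two, note that $o_k\leq\sum_{j=0}^{S-1}|((I-B)u)_{k-j}|$ and $I-B=D-(1-q^2)B$. By \eqref{basic},
\begin{align}
\|o\|\lesssim S\big(\|Du\|+\|e\|\big).\label{oD}
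\end{align}

(a) Let $\alpha=1$, so that $H=D$ and $Q=R$. The first inequality of \eqref{diss} gives
\[
a\|Du\|^2+b\|Dv\|^2\leq\|\tilde e\|\,\|Rz\|-\tfrac14\|Rz\|^2\leq\|\tilde e\|^2.
\]
Then \eqref{equi} gives $\|Dz\|\lesssim(1+\beta^{-1/2})\|e\|$, and we apply \eqref{oD}.

(b) Let $\alpha=\rho$ and $X:=\rho\|Hz\|+\|e\|$. By \eqref{Hz}, $X\lesssim(1+\rho/\beta)\|e\|$. By \eqref{DH}, we have $\rho\|Dv\|\leq2X$, and the admissible operator $M:=D+\rho H^\ast$ equals $R-(1-\rho)D^\ast H^\ast$. Also $\|Mu-Du\|\leq X$. Pairing \eqref{equ} alone with $Mu$ and using \eqref{zf} therefore gives
\[
\|Du\|^2+\ip{K^\top v}{Mu}\leq CX\big(\|Du\|+X\big).
\]
By \eqref{R},
\begin{align*}
\ip{K^\top v}{Mu}&=\ip{K^\top Dv}{Du}-(1-\rho)\ip{K^\top Hv}{D^\ast u}+(1-q^2)\ip{v}{Ku}\\
&\geq-3X\|Du\|+(1-q^2)\ip{v}{Ku}.
\end{align*}
Pairing \eqref{eqv} with $v$ gives $\ip{v}{Ku}\geq-(\|Du\|+\|\tilde e\|)\|v\|$. In view of \eqref{basic}, these three inequalities yield $\|Du\|^2\leq CX(\|Du\|+X)$. So $\|Du\|\lesssim X$, and we apply \eqref{oD}.

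(c) Let $\alpha=1/S$ and $1\leq t\leq2S$. Multiplying \eqref{DH} by $\sum_{j=0}^{t-1}Z^j$ gives
\[
I-Z^t=\Big(\alpha\sum_{j=0}^{t-1}Z^j+(1-\alpha)(I-Z^t)\Big)H,
\]
and the bracket has norm at most $4$. Moreover, $\|Z^t-B^t\|\lesssim S\mu$. By \eqref{basic} and \eqref{Hz},
\begin{align}
\|(I-B^t)z\|\lesssim(S+1/\beta)\|e\|.\label{lag}
\end{align}
It remains to pass from a fixed lag to the maximum over lags. For $0\leq s\leq S<t\leq2S$, apply the nonexpansiveness of $J$ a total of $S-s$ times. This gives
\[
|z_{k-s}-z_{k-t}|\lesssim\big|((I-B^{t-s})z)_{k-S}\big|+\sum_{j=k-3S}^k|e_j|.
\]
Use this bound for both terms on the right of $|z_k-z_{k-s}|\leq|z_k-z_{k-t}|+|z_{k-s}-z_{k-t}|$, and average over $S<t\leq2S$. The resulting bound can be made independent of $s$:
\[
o_k\lesssim\frac1S\sum_{t=1}^{2S}\big|((I-B^t)z)_{k-S}\big|+\sum_{j=k-3S}^k|e_j|.
\]
Taking norms and using \eqref{lag} gives $\|o\|\lesssim(S+1/\beta)\|e\|$. This completes the proof of \eqref{osc}.
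\qed

\begin{theo}\label{upper}
There is an absolute constant $c_1\in(0,1]$ with the following property. Assume A1--A3, B1$\,'$ and B2. Take $\theta=1$, and choose $\sigma$ and $\tau$ such that
\begin{align}
\rho\leq\frac12,\qquad \ell S\leq c_1,\qquad \ell S\,\bar\omega\leq c_1\beta.\label{good}
\end{align}
Then for all $k\geq0$,
\[
V_k\leq\frac C\mu\Big(1+\frac\mu4\Big)^{-2k}V_0.
\]
\end{theo}

\textbf{Proof.}
Center the problem. Since $a\leq\ell$, we have $\mu S\leq1$, so Lemma \ref{gain} applies. By \eqref{osc} and \eqref{good}, if $c_1$ is small enough then
\begin{align}
\ell\|o\|\leq C\big(c_1+\sqrt{2c_1}\big)\|e\|\leq\tfrac12\|e\|\label{half}
\end{align}
for every finitely supported input $e$.

Put $z_k:=(x_k,y_{k-1})$ for $k\geq2$ and $z_k:=0$ for $k\leq1$. By \eqref{pd}, this sequence solves \eqref{ppa} with $e_k=0$ for $k\leq1$ and
\[
e_2=\big(\nabla f(x_2)-g_1,0\big)+P(x_1,y_0),\qquad e_k=\big(\nabla f(x_k)-g_{k-1},0\big)\quad(k\geq3).
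\]
By A1 and A3, $|\nabla f(x_k)-g_{k-1}|\leq\ell\max_{1\leq s\leq S}|x_k-x_{k-s}|$. The primal part of $z_j$ differs from $x_j$ only for $j\leq1$, and for those $j$ we have $|x_j|\lesssim\sqrt{V_0}$. Hence $|e_k|\leq\ell o_k+t_k$, where the sequence $t\geq0$ is supported in $[2,S+1]$ and
\[
\|t\|\lesssim(1+\ell\sqrt S)\sqrt{V_0}\lesssim\sqrt{V_0}.
\]

Let $e^{(n)}$ be $e$ with all terms after time $n$ set to zero. The corresponding solution of \eqref{ppa} agrees with $z$ up to time $n$. So \eqref{half} gives $\|e^{(n)}\|\leq\frac12\|e^{(n)}\|+\|t\|$, and thus $\|e^{(n)}\|\lesssim\sqrt{V_0}$. By \eqref{sup}, $|z_n|^2\lesssim\mu^{-1}q^{2n}V_0$ for every $n$. Together with $|x_1|\lesssim\sqrt{V_0}$, this proves the theorem.
\qed

\medskip
Suppose that $T\geq1$, $\theta=1$, $\rho\leq\frac12$ and $\ell S\leq c_1$. In this range Theorems \ref{examples} and \ref{upper} match. Up to an absolute constant, PD-PIAG converges for all problems and delays satisfying A1--A3, B1$'$ and B2 exactly when
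\[
\sigma LS\cdot\min\Big\{\sqrt{\sigma\tau}\,\Lambda,\ \sigma LS,\ \frac1S\Big\}\lesssim\sigma\delta+\tau\gamma.
\]
The same is true with B1 in place of B1$'$.

\subsection{The best rate over all parameters}
Fix $L,\Lambda,\delta,\gamma$ and $T$. We consider three classes of problems and delays.
\begin{enumerate}
\item[] $\mathcal{C}_{\rm all}$: all problems and delays satisfying A1--A3, B1$'$ and B2.
\item[] $\mathcal{C}_{\rm quad}$: the members of $\mathcal{C}_{\rm all}$ with $d_1=d_2=1$ and quadratic $f_i$ and $h^\ast$, satisfying B1.
\item[] $\mathcal{C}_{\rm cyc}$: the members of $\mathcal{C}_{\rm all}$ with $d_1,d_2\leq2$, $N=T+1$ and the delays of Algorithm \ref{cyc}.
\end{enumerate}
We say that $(\sigma,\tau,\theta)$ \emph{guarantees the rate} $r$ on a class $\mathcal{C}$ if $\limsup_kV_k^{1/(2k)}\leq\exp(-r)$ for every member of $\mathcal{C}$ and every starting point. Let $r^\ast(\mathcal{C})$ be the supremum of the guaranteed rates over all $\sigma,\tau>0$ and $\theta\geq0$.

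\begin{theo}\label{main}
Let $T\geq1$ and $\kappa\geq4$, and let $\Phi$ be given by \eqref{Phi}. Then:
\begin{enumerate}
\item[\rm(i)] For an absolute constant $c_2>0$, the parameters
\[
\sigma=\frac{c_2}{\delta\Phi},\qquad \tau=\frac1{4\sigma\Lambda^2},\qquad\theta=1
\]
give $V_k\leq C\Phi\exp(-c_2k/(3\Phi))\,V_0$ on $\mathcal{C}_{\rm all}$, for all $k\geq0$.
\item[\rm(ii)] Every rate guaranteed on $\mathcal{C}_{\rm quad}$, or on $\mathcal{C}_{\rm cyc}$, is at most $C/\Phi$.
\end{enumerate}
Hence $1/\Phi\lesssim r^\ast(\mathcal{C})\lesssim1/\Phi$ for each of the three classes.
\end{theo}

\textbf{Proof.}
We use the identities $\ell=a\kappa$ and $\rho^2=ab\chi^2=\mu\beta\chi^2$.

The parameters in (i) give $a=c_2/\Phi$, $\rho=\frac12$ and $b=1/(4a\chi^2)$. For $c_2\leq\frac12$, we have $b\geq a$, $\ell S\leq c_2$ and
\[
\frac{\ell S\bar\omega}\beta\leq\frac{\min\{(\ell S)^2,\ell\}}b=4\min\big\{a^3(S\kappa\chi)^2,\ a^2\kappa\chi^2\big\}\leq4c_2^2.
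\]
For small $c_2$, Theorem \ref{upper} applies with $\mu=a$ and gives statement (i).

For (ii), suppose that $(\sigma,\tau,\theta)$ guarantees a rate $r>0$ on one of the two classes. We first use test problems that lie in both. They are scalar, with $N=S$, the cyclic order and $h^\ast(y)=\frac b2y^2$.

Let $K=0$, $f_N(x)=\frac t2x^2$ with $t\in\{a,\ell\}$, and $f_i=0$ for $i<N$. Then $x_{jN}=(1-St)^jx_0$ and $y_k=(1+b)^{-k}y_0$. The choice $t=\ell$ forces $\ell S<2$. It follows that $aS<\frac12$ and $a<\frac14$. The choice $t=a$ gives $r\leq-S^{-1}\log(1-aS)\leq2a$ and $r\leq b$. Thus
\begin{align}
r\leq2\mu,\qquad \mu S\kappa\leq\ell S<2.\label{first}
\end{align}

Next we claim that
\begin{align}
(1+\theta)\rho^2<12(1+b).\label{cfl}
\end{align}
Suppose not. Take $K=\rho$, $f_i(x)=\frac a{2N}x^2$ and $(x_0,y_0)=(1,0)$, so that $y_1=\rho(1-a)/(1+b)\neq0$. Assume that $|y_j|\geq2|y_{j-1}|$ for $1\leq j\leq k$, which is true for $k=1$. Then $\rho|x_j|\leq2(1+b)|y_k|$ for all $j\leq k$. For $j\geq1$ this follows from $\rho x_j=(1+b)y_j-y_{j-1}$, and for $j\leq0$ from the value of $y_1$. Also $|\bar y_k|\geq\frac{1+\theta}2|y_k|$. Hence
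\[
(1+b)|y_{k+1}|\geq\rho^2|\bar y_k|-|y_k+\rho(x_k-g_k)|\geq(6-4)(1+b)|y_k|.
\]
So $|y_k|$ at least doubles at every step, which contradicts $r>0$. This proves \eqref{cfl}.

By \eqref{first}, it remains to show that $1/\mu\gtrsim\Phi$. If $b\geq1$, then $\beta=b$, and \eqref{cfl} gives $\mu\chi^2<24$. Thus $1/\mu\gtrsim\max\{S\kappa,\chi^2\}$. This maximum is at least $\chi$ and at least $(S\kappa\chi)^{2/3}$, as required.

If $b<1$, then \eqref{cfl} gives
\begin{align}
(1+\theta)\mu\beta\chi^2<24,\label{prod}
\end{align}
and in particular $1/\mu\gtrsim\chi$. The examples of Theorem \ref{examples} belong to $\mathcal{C}_{\rm quad}$ and $\mathcal{C}_{\rm cyc}$, respectively, so \eqref{bad} must fail. By \eqref{first},
\[
\beta>c_0\,\ell S\,\bar\omega\geq c_0\,\mu S\kappa\,\bar\omega.
\]
We combine this with \eqref{prod} for each possible value of $\bar\omega$.
\begin{enumerate}
\item[(a)] If $\bar\omega=\ell S/(1+\theta)$, then $(1+\theta)\beta\gtrsim(\mu S\kappa)^2$. Hence $\mu^3(S\kappa\chi)^2\lesssim1$.
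\item[(b)] If $\bar\omega=1/S$, then $\beta\gtrsim\mu\kappa$. Hence $\mu^2\kappa\chi^2\lesssim1$.
\item[(c)] If $\bar\omega=\rho=\sqrt{\mu\beta}\,\chi$, then $\beta\gtrsim\mu^3(S\kappa\chi)^2$. Hence $(\mu^2S\kappa\chi^2)^2\lesssim1$.
\end{enumerate}
In every case $1/\mu\gtrsim\min\{(S\kappa\chi)^{2/3},\sqrt\kappa\,\chi\}$, and statement (ii) is proved.
\qed

\medskip
The hard problems need not attain the bounds $L$ and $\Lambda$. One can append an independent scalar block that attains them and start it at its saddle point. Knowing the exact values of $\sum_iL_i$ and $\|K\|$ therefore does not improve the tuning.

\subsection{Linear convergence with convex components or fixed delays}
Finally, we show that for bounded $T$ the last term of $\Phi$ disappears if either ingredient of the examples is removed. For convex components the argument is essentially that of \cite{ZPW}. We do not try to optimize the dependence on $T$ here.

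\begin{theo}\label{benign}
Assume A1--A3, B1$\,'$ and B2. Take $\theta=1$, $\rho\leq\frac12$ and $\ell S^2\leq\frac1{16}$. Suppose that every $f_i$ is convex, or that every delay $\tau_k^i=\tau^i$ is independent of $k$. Then $V_k\leq C(1+\mu/3)^{-k}V_0$ for all $k\geq0$.
\end{theo}

\textbf{Proof.}
Center the problem and put $\Psi_i(x):=f_i(0)-f_i(x)+\ip{\nabla f_i(x)}{x}$. Then $|\Psi_i(x)|\leq\frac{L_i}2|x|^2$ and $\sum_i\Psi_i(x)\geq0$. By smoothness, for any $x'$,
\[
\ip{\nabla f_i(x')}{x_{k+1}}\geq f_i(x_{k+1})-f_i(0)+\Psi_i(x')-\frac{L_i}2|x_{k+1}-x'|^2.
\]
Let $z_k:=(x_k,y_{k-1})$. For $k\geq1$, write the updates in the form \eqref{ppa} and pair them with $2z_{k+1}$. This gives
\[
|z_{k+1}|_P^2-|z_k|_P^2+|z_{k+1}-z_k|_P^2+2\ip{g_k}{x_{k+1}}+2b|y_k|^2\leq0.
\]
Put $\lambda:=1+\mu/3$. The last two inequalities and $f\geq\frac a2|\cdot|^2$ yield
\begin{multline*}
\lambda|z_{k+1}|_P^2+\frac\mu2|x_{k+1}|^2+\frac12|x_{k+1}-x_k|^2+2\sum_i\Psi_i(x_{k-\tau_k^i})\\
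\leq|z_k|_P^2+\ell S\sum_{j=k-T}^k|x_{j+1}-x_j|^2.
\end{multline*}
Multiply by $\lambda^k$ and sum over $1\leq k\leq n$. Since $\lambda^S\leq1+\mu S\leq2$ and $2\ell S^2\leq\frac12$, the increments with $j\geq1$ on the right are absorbed by those on the left. We obtain
\begin{align}
\frac12\lambda^{n+1}|z_{n+1}|^2+\frac\mu4\sum_{j=0}^n\lambda^j|x_j|^2+2\Pi_n\leq CV_0,\qquad
\Pi_n:=\sum_{k=1}^n\lambda^k\sum_i\Psi_i(x_{k-\tau_k^i}).\label{sum}
\end{align}
For convex components $\Pi_n\geq0$, and we are done.

For fixed delays, $\Pi_n=\sum_i\sum_{j=1-\tau^i}^{n-\tau^i}\lambda^{j+\tau^i}\Psi_i(x_j)$. Compare this with the nonnegative sum $\sum_{j=1}^n\lambda^j\sum_i\Psi_i(x_j)$. For each $i$, the two ranges differ in at most $2T$ terms, and $\lambda^{\tau^i}-1\leq\mu S$. Thus
\[
\Pi_n\geq-2\ell S\max_{0\leq j\leq n}\lambda^j|x_j|^2-\frac{\mu\ell S}2\sum_{j=1}^n\lambda^j|x_j|^2.
\]
Since $\ell S\leq\frac1{16}$, inserting this into \eqref{sum} gives
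\[
\lambda^{n+1}|z_{n+1}|^2\leq CV_0+\frac12\max_{0\leq j\leq n}\lambda^j|x_j|^2.
\]
The theorem follows by induction on $n$.
\qed

\medskip
With $a=b=1/(16S^2\kappa+2\chi)$, Theorem \ref{benign} gives $O(S^2\kappa+\chi)$ iterations per digit. The case $T=0$ is the full-gradient method, which thus needs $O(N(\kappa+\chi))$ component gradients per digit. When $\chi=\kappa$ and $\kappa/N^2\to\infty$, Theorem \ref{main} shows that the cyclic method is slower in the worst case by an unbounded factor, however its constant parameters are chosen.

\section{Conclusion}
In this paper, we have found the best worst-case linear rate of PD-PIAG, up to absolute constants, for strongly convex $f$ and $h^\ast$ with possibly nonconvex components, $T\geq1$ and $\kappa\geq4$. Gradients of varying age can feed energy into the slow primal-dual rotation. Preventing this costs the additional term $\min\{(S\kappa\chi)^{2/3},\sqrt\kappa\,\chi\}$ in the complexity, already for a delay of one step and already for the cyclic order. The optimal tuning takes a short primal step and a long dual step, so that the dual damping absorbs the primal errors.

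The lower bound concerns iteration \eqref{pd} with constant parameters and $\theta\geq0$. It does not cover stepsize schedules or methods that wait for fresh gradients. Our cyclic example is only shown to satisfy B1$'$, and the best rate of the cyclic order under the stronger assumption B1 remains open.

\end{document}
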